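# How Many Pieces Does a Stochastic Barrier Function Need? Sharp Size Laws for Sampled Diffusions

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines the size of the smallest piecewise stochastic barrier function (SBF) for a finely sampled system. We consider the $N$-step Euler sampling, over a fixed time interval, of any diffusion in $\mathbb R^n$ with bounded Lipschitz coefficients and uniformly nondegenerate noise, together with any bounded safe set. On convex cells, certifying any fixed positive safety probability takes order $N^n$ constant pieces if interval transition bounds are used, $N^{(n+1)/2}$ constant pieces if expectations are exact, and $N^{n/2}$ affine pieces. These lower bounds hold for each such system and for all adaptive, even time-varying, partitions. They are attained whenever some measurable certificate proves the property with a margin. Under the same condition, a number of quadratic pieces independent of $N$ suffices. In particular, for interval-based barriers and interval Markov chain abstractions, no convex partition improves on a uniform grid by more than a factor independent of $N$.

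## 1 Introduction

Stochastic barrier functions turn a safety question about trajectories into inequalities about a single step [1–3]. Mazouz, Mathiesen, Laurenti and Lahijanian [4] showed that piecewise constant (PWC) SBFs can be synthesized by linear programming, using interval bounds on the transition probabilities between cells. Like finite abstractions [5], this method is limited by the number of cells. Work [4] closes with two questions. Can adaptive refinement reduce the cost? What is gained by linear or nonlinear pieces?

To see what is at stake, consider a Brownian motion in $\mathbb R^n$, sampled $N$ times on $[0,1]$, that must stay in the ball of radius $10\sqrt n$. A single quadratic certifies probability $0.99$ for every $N$. We show that the linear program of [4] needs order $N^n$ convex cells to certify even probability $0.01$, wherever the cells are placed.

This behavior occurs for every nondegenerate sampled diffusion. The reason is that a certificate must rise from the initial set to the unsafe set in all directions, so planes with many different slopes touch it from below. Near each contact, the martingale condition holds the certificate within $O(1/N)$ of the plane on average. One piece can serve only a small share of these contacts.

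The contributions of this work, for the systems of Section 2, are:

- Lower bounds on the size of piecewise certificates that hold for every system, bounded safe set and positive safety level (Theorem 1(a)).
- Matching constructions for six classes of certificates, starting from any measurable certificate with a margin (Theorem 1(b)). These answer both questions of [4] as far as the growth of the number of pieces with $N$ is concerned.
- An explicit lower bound for box partitions under additive noise, which is exponential in $n$ at a sampling rate independent of $n$ (Proposition 1).

### 1.1 Related Work

Most existing theory concerns sufficiency. Convergence under refinement is studied for PWC-SBFs in [4] and for abstractions in [5,6], and [7] develops adaptive gridding with error bounds. The toolbox [8] implements PWC-SBFs on boxes. Time-varying certificates are developed in [9]. For uniformly elliptic diffusions in continuous time, [10] proves that polynomial certificates are complete under a strict margin and boundary regularity. These works do not bound certificate size from below.

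The closest lower bound is that of Delimpaltadakis and Gleizer [11]. It uses rate-distortion theory and concerns how accurately an abstraction reproduces the trajectories of a deterministic system. Our bounds concern stochastic systems and apply to objects that only have to prove one safety property.

The exponents $n$, $(n+1)/2$ and $n/2$ are known from the approximation of a given smooth function. The middle one, and the slicing construction that attains it, are due to Davydov [12]; see also [13]. Those lower bounds do not apply to certificates, which satisfy one-sided inequalities and need not be close to any prescribed function.

Our contact argument adapts the Alexandrov–Bakelman–Pucci method; see [14] for the parabolic version and [15] for a discrete one. Counting by the volume product of a body and its polar appears in polytope approximation [16]. Our smoothing step combines inf-convolution with Krylov's shaking of coefficients [17].

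## 2 Problem Formulation

Let $\Delta=1/N$ and $\sigma=\sqrt\Delta$. We consider

$$\mathbf x_{k+1}=f(\mathbf x_k,\mathbf v_k):=\mathbf x_k+\Delta\, g(\mathbf x_k)+\sigma S(\mathbf x_k)\mathbf v_k ,\tag{1}$$

where $\mathbf x_k\in\mathbb R^n$ and the $\mathbf v_k$ are independent standard Gaussian vectors. Other fixed time intervals are obtained by rescaling $g$ and $S$.

**Assumption 1.** The maps $g$ and $S$ are bounded and Lipschitz, and $A:=SS^\top\succeq\lambda I$ for some $\lambda>0$.

We write $T(\cdot\mid x)$ for the transition kernel, $t(y\mid x)$ for its density, and $Tu(x)=\mathbb E[u(f(x,\mathbf v))]$. The Gaussian formula and Taylor's theorem give, for each fixed $m$ and with constants independent of $N$,

$$t(y\mid x)\ge c_m\sigma^{-n}\quad\text{if }|y-x|\le m\sigma,\tag{2}$$

$$|Tu-u|\le C\Delta\,\|u\|_{W^{2,\infty}}.\tag{3}$$

The safe set $X_{\rm s}$ is bounded and Borel, $X_{\rm u}$ is its complement, and the initial set $X_0\subseteq X_{\rm s}$ is nonempty. Probabilistic safety is

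$$P_{\rm s}(X_{\rm s},X_0,N)=\inf_{x_0\in X_0}\Pr{}^{x_0}[\mathbf x_0,\dots,\mathbf x_N\in X_{\rm s}].$$

**Problem 1 (Certificate Size).** Fix $g,S,X_{\rm s},X_0$ and $\delta\in(0,1)$. Find the least number of pieces of a certificate for $P_{\rm s}\ge\delta$, up to factors independent of $N$.

*Approach overview.* Section 3 defines the certificate classes and states the size laws. Section 4 proves the lower bounds, and Section 5 gives the constructions. Section 6 treats the dependence on dimension.

## 3 Piecewise Certificates and Their Size

**Definition 1 (Certificate).** A *certificate* consists of Borel functions $B_0,\dots,B_N:\mathbb R^n\to[0,\infty)$ and a scalar $\beta\ge0$ such that $B_k\ge1$ on $X_{\rm u}$ and

$$TB_{k+1}(x)\le B_k(x)+\beta\qquad\text{whenever }k<N\text{ and }B_k(x)<1.\tag{4}$$

Its *level* is $1-(\eta+N\beta)$, where $\eta=\sup_{X_0}B_0$. It is *static* if all $B_k$ are equal.

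The functions $\min(B_k,1)$ satisfy the inequality in (4) at every $x$. The usual supermartingale argument then shows that $P_{\rm s}$ is at least the level. The SBFs of [4] are static certificates.

**Definition 2 (Pieces).** A certificate has *$K$ pieces of degree $r$* if, for each $k$, the set $\{B_k<1\}$ is covered by at most $K$ disjoint Borel *cells*, on each of which $B_k$ is a polynomial of degree at most $r$. The cells may depend on $k$, and continuity is not required.

**Definition 3 (Interval Certificate).** Suppose that $r=0$ and that $B_k$ is also constant on the *remainder*, the complement of its cells. Write $b_X$ for the value on $X$. The certificate is an *interval certificate* if each cell $X$ of time $k<N$ with $b_X<1$ satisfies

$$\sum_Y b_Y\pi_Y\le b_X+\beta\tag{5}$$

for every probability vector $\pi$ with $\inf_{x\in X}T(Y\mid x)\le\pi_Y\le\sup_{x\in X}T(Y\mid x)$. Here $Y$ ranges over the cells and the remainder of time $k+1$.

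All three algorithms of [4] return interval certificates. So does robust value iteration on an interval Markov chain abstraction [5]. Looser intervals only strengthen condition (5).

| Class | Pieces | Cells | Condition | Exponent $\gamma$ |
|---|---|---|---|---|
| Interval | constant | convex | (5) | $n$ |
| Box | constant | axis-aligned boxes | (4) | $n$ |
| Constant | constant | convex | (4) | $(n+1)/2$ |
| Affine | affine | convex | (4) | $n/2$ |
| Borel | constant | arbitrary Borel sets | (4) | $1$ |
| Quadratic | quadratic | convex | (4) | $0$ |

*Table 1. Certificate classes and their exponents.*

For $\varepsilon>0$, let $X_{\rm s}^\varepsilon=\{x:\operatorname{dist}(x,X_{\rm u})>\varepsilon\}$.

**Theorem 1 (Size Laws).** *Let Assumption 1 hold and let $X_{\rm s}$ be bounded. Fix $\delta\in(0,1)$ and a class in Table 1 with exponent $\gamma$.*

*(a) There is $c>0$ such that, for every $N$, every certificate in the class with level at least $\delta$ has at least $cN^\gamma$ pieces.*

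*(b) For all $\varepsilon,\zeta>0$ there are $C$ and $N_0$ with the following property. If $N\ge N_0$ and the safe set $X_{\rm s}^\varepsilon$ has any certificate of level at least $\delta+\zeta$, then $X_{\rm s}$ has a certificate in the class with level at least $\delta$ and at most $CN^\gamma$ pieces. It is static if the given certificate is static.*

*In (b), the Interval, Box and Affine classes use one uniform grid for all $k$. The Quadratic class uses a partition independent of both $k$ and $N$.*

The margin in (b) is available for every level below the true safety probability of the diffusion. Let $P_\infty$ be the infimum over $X_0$ of the probability that the solution of $d\mathbf x=g\,dt+S\,d\mathbf w$ stays in $X_{\rm s}$ during $[0,1]$.

**Corollary 1.** *Suppose also that $X_{\rm s}$ is open, $X_0$ is compact and $0<\delta<P_\infty$. In each class, the smallest certificate of level at least $\delta$, with time variation allowed, has $\Theta(N^\gamma)$ pieces as $N\to\infty$.*

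*Proof.* Fix $\delta'\in(\delta,P_\infty)$. The probability that the diffusion stays in $X_{\rm s}^{2\varepsilon}$ is lower semicontinuous in $x_0$. As $\varepsilon\downarrow0$, it increases to the probability of staying in $X_{\rm s}$. By compactness, it exceeds $\delta'$ on all of $X_0$ for some $\varepsilon$.

The Euler scheme converges strongly, uniformly in $x_0$, so $P_{\rm s}(X_{\rm s}^\varepsilon,X_0,N)\ge(\delta+\delta')/2$ for large $N$. The probabilities of leaving $X_{\rm s}^\varepsilon$ within $N-k$ steps form a certificate of at least this level, with $\beta=0$. Apply Theorem 1. $\square$

Theorem 1(a) also applies to other methods.

- Any abstraction with one transition per time step, whose ambiguity sets contain the true transition vectors, yields a PWC certificate by robust value iteration. It therefore needs order $N^n$ states on boxes and $N^{(n+1)/2}$ states on convex cells.
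- A ReLU network with $d$ hidden layers of width $w$ is affine on at most $(w+1)^{nd}$ disjoint convex cells. A neural barrier [18] of fixed depth therefore needs width $\Omega(N^{1/(2d)})$.
- The proof of (a) uses no property of $g$ except boundedness, and it allows $g$ to depend on $k$. No feedback law that acts through a bounded drift avoids the lower bounds.

## 4 Lower Bounds

In this section, $c$ and $C$ denote positive constants that depend only on $n$, $\delta$, $X_{\rm s}$ and the constants in Assumption 1. We take $N$ large. Small $N$ and the Quadratic class are covered by the trivial bound $K\ge1$.

Translate so that $0\in X_0$. Replacing $B_k$ by $B_k+(N-k)\beta$ preserves the class and the cells. We may thus assume

$$\beta=0,\qquad B_0(0)\le1-\delta .$$

Write $\mathbb B(x,r)$ for a closed ball. Let $\Omega=\mathbb B(0,R)$ contain the $1$-neighborhood of $X_{\rm s}$. Put $\rho=\delta/(4R)$ and define the cube of slopes

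$$Q=[\rho/(2\sqrt n),\ \rho/\sqrt n]^n .$$

Every $p\in Q$ satisfies $\rho/2\le|p|\le\rho$, and $|p\cdot x|\le\delta/4$ on $\Omega$.

### 4.1 Contact with Planes

**Lemma 1.** *There is $\theta\le C\Delta$ with the following property. If $\ell$ is affine with slope $p\in Q$ and $\ell\le\min(B_k,1-\delta/4)$ on $\Omega$, then*

$$0\le T(B_k-\ell)^+(x)\le TB_k(x)-\ell(x)+\theta\qquad\forall x\in X_{\rm s}.$$

*Proof.* Since $B_k\ge1$ outside $\Omega$, we have $(\ell-B_k)^+\le(\ell-1)^+$ everywhere. With $\mathbf x'=f(x,\mathbf v)$,

$$(\ell(\mathbf x')-1)^+\le\big(p\cdot(\mathbf x'-x)-\delta/4\big)^+\le\big(p\cdot(\mathbf x'-x)\big)^2/\delta .$$

The right side has mean $O(\Delta)$, and $|T\ell(x)-\ell(x)|=O(\Delta)$. Take expectations in $(B_k-\ell)^+=B_k-\ell+(\ell-B_k)^+$. $\square$

**Lemma 2 (Many Contacts at One Time).** *There are a time $k\le N-3$ and a Borel set $\Pi\subseteq Q$ with $\operatorname{vol}\Pi\ge c$ such that the following holds. For $p\in\Pi$ there are a point $x_p\in X_{\rm s}$ and an affine function $\ell_p$ of slope $p$, both Borel in $p$, such that for $j=1,2,3$,*

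$$\ell_p\le\min(B_{k+j},1-\delta/4)\ \text{ on }\Omega,\qquad \int_{\mathbb B(x_p,2\sigma)}(B_{k+j}-\ell_p)\le C\Delta\sigma^n.\tag{6}$$

*Proof.* Define the continuous functions

$$m_k(p)=\inf_{x\in\Omega}\big(B_k(x)-p\cdot x\big)+2k\Delta,\qquad \mu_k(p)=\min\Big\{1-\tfrac\delta2,\ \min_{i\ge k}m_i(p)\Big\}.$$

The sequence $\mu_k$ is nondecreasing in $k$. Moreover, $\mu_0\le1-\delta$, and $\mu_k=1-\delta/2$ for $k\ge N/2$.

Suppose that $\mu_k(p)<\mu_{k+1}(p)$. Then $\mu_k(p)=m_k(p)$, so there are points $x\in\Omega$ with

$$B_k(x)-p\cdot x+2k\Delta<\mu_{k+1}(p).\tag{7}$$

Each such point has $B_k(x)<1$ and hence lies in $X_{\rm s}$. Apply Lemma 1 to $B_{k+1}$ and $\ell(y)=\mu_{k+1}(p)-2(k+1)\Delta+p\cdot y$. Together with (4), it gives $B_k(x)\ge\ell(x)-\theta$. Taking the infimum over such $x$ yields

$$\mu_{k+1}(p)-\mu_k(p)\le2\Delta+\theta .$$

The total increase is at least $\delta/2$, so each $p$ has at least $cN$ times of strict increase. By averaging, there is $k<N/2$ for which $\Pi=\{p\in Q:\mu_k(p)<\mu_{k+1}(p)\}$ has volume at least $c$.

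For $p\in\Pi$, choose $x_p$ satisfying (7). This condition is open in $p$, so the choice can be made Borel with countably many values. Set

$$\ell_p(y)=\mu_{k+1}(p)-2(k+3)\Delta+p\cdot y .$$

The first part of (6) follows from the definition of $\mu_{k+1}$.

By (7), $B_k(x_p)-\ell_p(x_p)<6\Delta$. Lemma 1, (4) and (2) then give the integral bound for $j=1$. If the bound holds for some $j<3$, then some $z\in\mathbb B(x_p,2\sigma)$ has $B_{k+j}(z)\le\ell_p(z)+C\Delta<1$. The same argument at $z$, with $m=4$ in (2), gives the bound for $j+1$. $\square$

Fix this $k$. Draw $\mathbf p$ uniformly from $\Pi$, and then draw $\mathbf y$ uniformly from $\mathbb B(x_{\mathbf p},\sigma)$. Let

$$F(y)=\{p\in\Pi:|y-x_p|\le\sigma\}.$$

**Lemma 3 (Contacts Are Spread Out).** *We have $\operatorname{diam}F(y)\le C\sigma$ for every $y$. For every Borel set $Z$,*

$$\Pr[(\mathbf p,\mathbf y)\in Z]\le C\sigma^{-n}\int_\Omega\operatorname{vol}\{p\in F(y):(p,y)\in Z\}\,dy.\tag{8}$$

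*In particular, the density of $\mathbf y$ is at most $C$.*

*Proof.* Let $p,q\in F(y)$. On $\mathbb B(y,\sigma)$,

$$|\ell_p-\ell_q|\le(B_{k+1}-\ell_p)+(B_{k+1}-\ell_q).$$

The average of the left side is at least $c\sigma|p-q|$. By (6), the average of the right side is at most $C\Delta$. Hence $|p-q|\le C\sigma$. Inequality (8) follows from $\operatorname{vol}\Pi\ge c$. $\square$

### 4.2 The Shape of Cells near a Contact

Suppose now that the cells are convex and the pieces are affine or constant. Intersect each cell with $\Omega$. This does not change a cell with constant value below $1$, since such a cell lies in $X_{\rm s}$. Let $a_X$ be the slope of the piece on $X$, and put

$$w_X(q)=\sup_{z,z'\in X}q\cdot(z-z').$$

Given $M$, call $(p,y)$ *$j$-good* if $y$ lies in a cell $X$ of time $k+j$ that has positive volume and satisfies

$$B_{k+j}(y)-\ell_p(y)\le M\Delta,\qquad w_X(p-a_X)\le M\Delta,\qquad\operatorname{diam}X\le M\sigma.\tag{9}$$

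**Lemma 4.** *There is $M\le C$ such that, for each $j\in\{1,2,3\}$, the pair $(\mathbf p,\mathbf y)$ is $j$-good with probability at least $11/12$.*

*Proof.* We exclude three events, each of probability at most $1/36$. Write $E=B_{k+j}-\ell_{\mathbf p}$.

First, by (6) and Markov's inequality, we may assume $E(\mathbf y)\le M_1\Delta$ for a constant $M_1$. Then $B_{k+j}(\mathbf y)<1$, so $\mathbf y$ lies in a cell $X$. Almost surely this cell has positive volume.

Second, let $c_X$ be the centroid of $X$, and call $\tau c_X+(1-\tau)X$ its *core*. The parts of the cells outside their cores have total volume at most $n\tau\operatorname{vol}\Omega$. By Lemma 3, for a small constant $\tau$ we may assume that $\mathbf y$ is in the core.

The function $E$ is affine and nonnegative on $X$. Minkowski's inclusion $c_X-\overline X\subseteq n(\overline X-c_X)$ [19] therefore gives

$$E(\mathbf y)\ge\tau E(c_X)\ge\frac{\tau}{n+1}\,w_X(\mathbf p-a_X).$$

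Thus $w_X(\mathbf p-a_X)\le M_2\Delta$ for a constant $M_2$.

Third, suppose that the cell containing $y$ has diameter greater than $M\sigma$. The inequality $w_X(p-a_X)\le M_2\Delta$ confines $p$ to a slab of width $2M_2\sigma/M$ that depends only on the cell. This slab meets $F(y)$ in volume at most $C\sigma^nM_2/M$. By (8), the event has probability at most $CM_2/M$. Take $M\ge\max(M_1,M_2)$ sufficiently large. $\square$

### 4.3 Exact Expectations

*Proof of Theorem 1(a), Affine class.* Fix a cell $X$ of time $k+1$ with positive volume, and let

$$D_X=\{q:w_X(q)\le M\Delta\}=M\Delta\,(X-X)^\circ .$$

The Blaschke–Santaló inequality states that $\operatorname{vol}(L)\operatorname{vol}(L^\circ)\le(\operatorname{vol}\mathbb B(0,1))^2$ for every origin-symmetric convex body $L$ [19]. Since $\operatorname{vol}X\le\operatorname{vol}(X-X)$,

$$\operatorname{vol}(X)\operatorname{vol}(D_X)\le C\Delta^n.\tag{10}$$

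A $1$-good pair with $y\in X$ has $p\in a_X+D_X$. By (8) and (10), these pairs have probability at most $C\sigma^{-n}\Delta^n=C\sigma^n$. Summing over the cells gives $11/12\le CK\sigma^n$, so $K\ge cN^{n/2}$. $\square$

*Constant class.* Now $a_X=0$. Suppose that $F(y)\cap D_X$ contains a point $p_0$. This set has diameter at most $C\sigma$, while $|p_0|\ge\rho/2$. It therefore has at least $c/\sigma$ disjoint translates by vectors $sp_0$ with $s\in[0,1]$, all contained in $2D_X$. Hence

$$\operatorname{vol}(F(y)\cap D_X)\le C\sigma\operatorname{vol}D_X .$$

By (8) and (10), the good pairs of one cell have probability at most $C\sigma^{n+1}$. So $K\ge cN^{(n+1)/2}$. $\square$

*Box class.* Every coordinate of $p\in Q$ is at least $c$, so $w_X(p)\ge c\operatorname{diam}X$ for a box $X$. The cell of a good pair thus has diameter at most $C\Delta$. By Lemma 3, it contains $\mathbf y$ with probability at most $C\Delta^n$. So $K\ge cN^n$. $\square$

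*Borel class.* This case does not use Lemma 4. Let $\Gamma=\sup_{p\in\Pi}\ell_p$, so that $\ell_p\le\Gamma\le B_{k+1}$ on $\Omega$. By (6), with probability at least $1/2$, the point $\mathbf y$ lies in a cell $X$ and satisfies $b_X-C\Delta\le\Gamma(\mathbf y)\le b_X$.

The function $\Gamma$ increases at rate at least $c$ in the first coordinate. For each $X$, these inequalities therefore define a subset of $\Omega$ of volume at most $C\Delta$. Lemma 3 gives $K\ge cN$. $\square$

### 4.4 Interval Bounds

Constant pieces can save cells by being long in directions orthogonal to $p$. We show that condition (5) removes this possibility.

Call $p\in\Pi$ *typical* if, for each $j=1,2,3$, the points $y$ for which $(p,y)$ is $j$-good fill at least half of $\mathbb B(x_p,\sigma)$. By Lemma 4 and Markov's inequality, $\mathbf p$ is typical with probability at least $1/2$.

Fix a typical $p$, and let $\mathcal C_j$ be the family of cells of time $k+j$ that contain such a point. Their total volume is at least $\frac12\operatorname{vol}\mathbb B(0,\sigma)$. By (9), each $X\in\mathcal C_j$ satisfies

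$$X\subseteq\mathbb B_*:=\mathbb B(x_p,(M+1)\sigma),\qquad0\le b_X-\ell_p\le2M\Delta\ \text{ on }X.\tag{11}$$

In particular, $b_X<1$.

**Lemma 5 (Intervals Must Be Narrow).** *Let $j\in\{1,2\}$, $X\in\mathcal C_j$ and $z_1,z_2,z_3\in X$. Let $\mathcal D\subseteq\mathcal C_{j+1}$ have total volume at least $\frac14\operatorname{vol}\mathbb B(0,\sigma)$. If*

$$\max_i\log T(Y\mid z_i)-\min_i\log T(Y\mid z_i)\ge\alpha\qquad\forall Y\in\mathcal D,$$

*then $\alpha\le C\sigma$.*

*Proof.* Assume $\alpha>0$, and consider the probability vector $\pi^0_Y=\frac13\sum_iT(Y\mid z_i)$. The mean of three numbers is at least a third of their range away from both extremes. By (2), for $Y\in\mathcal D$ we can thus move $\pi_Y^0$ up or down by $c\alpha\sigma^{-n}\operatorname{vol}Y$ without leaving its interval.

Let $m$ be a median of $(b_Y)_{Y\in\mathcal D}$ weighted by volume. Put $u_Y=\operatorname{sign}(b_Y-m)$, with values in $[-1,1]$ on ties chosen so that $\sum_{\mathcal D} u_Y\operatorname{vol}Y=0$. Add $c\alpha\sigma^{-n}u_Y\operatorname{vol}Y$ to $\pi^0_Y$ for each $Y\in\mathcal D$. The result is feasible in (5), so

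$$b_X\ge\frac13\sum_iTB_{k+j+1}(z_i)+c\alpha\sigma^{-n}\sum_{Y\in\mathcal D}|b_Y-m|\operatorname{vol}Y .$$

By Lemma 1 and (11), the first term is at least $b_X-C\Delta$.

Since $|p|\ge\rho/2$, for a small constant $c'$ the slab $\{|\ell_p-m|\le c'\sigma\}$ contains at most half of the volume of $\bigcup\mathcal D\subseteq\mathbb B_*$. By (11), the last sum is then at least $c\sigma^n(c'\sigma-2M\Delta)\ge c\sigma^{n+1}$. Hence $\alpha\sigma\le C\Delta$. $\square$

Let $G(\cdot\mid z)$ be the Gaussian law with mean $z$ and covariance $\Delta A(x_p)$. For $y,z\in\mathbb B_*$, the vector $(y-z)/\sigma$ is bounded, the normalized drift $\sigma g(z)$ is $O(\sigma)$, and $A(z)-A(x_p)=O(\sigma)$. Comparing the two densities gives

$$|\log T(Y\mid z)-\log G(Y\mid z)|\le C\sigma\tag{12}$$

for $z\in\mathbb B_*$ and every $Y\subseteq\mathbb B_*$ of positive volume.

**Lemma 6.** *If $Y\subseteq\mathbb B_*$ is convex with positive volume, then $\nabla_z^2\log G(Y\mid z)\preceq-c\sigma^{-2}I$.*

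*Proof.* Change coordinates so that the covariance is $I$. Then $\operatorname{diam}Y\le d$ for a constant $d$. The second derivative of $\log G(Y\mid z)$ in a unit direction $e$ is $\operatorname{Var}(e\cdot\xi)-1$, where $\xi$ is the Gaussian vector conditioned on $Y$.

Marginals of log-concave functions are log-concave [20], so the density of $e\cdot\xi$ is a standard Gaussian density times a log-concave function. By Caffarelli's theorem [21], such a law is the image of the standard Gaussian under a $1$-Lipschitz map. For independent standard Gaussians $Z,Z'$, it follows that

$$\operatorname{Var}(e\cdot\xi)\le\tfrac12\,\mathbb E\min\{(Z-Z')^2,d^2\}\le1-c .\qquad\square$$

*Proof of Theorem 1(a), Interval class.* For a cell $X$, choose $z_1,z_3\in X$ at distance $s\ge\frac12\operatorname{diam}X$, and let $z_2\in X$ be their midpoint. We bound $s$ in two stages.

First, let $X\in\mathcal C_2$. By Lemma 6, for every $Y\in\mathcal C_3$,

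$$\log G(Y\mid z_2)-\tfrac12\log G(Y\mid z_1)-\tfrac12\log G(Y\mid z_3)\ge cs^2/\sigma^2 .$$

By (12), Lemma 5 applies with $\mathcal D=\mathcal C_3$ and $\alpha=cs^2/\sigma^2-C\sigma$. Thus all cells in $\mathcal C_2$ have diameter at most $C\sigma^{3/2}$.

Second, let $X\in\mathcal C_1$. The logarithm of the density ratio of $G(\cdot\mid z_3)$ to $G(\cdot\mid z_1)$ at $y$ equals

$$\sigma^{-2}(z_3-z_1)^\top A(x_p)^{-1}(y-z_2).$$

Let $e$ be the unit vector along $A(x_p)^{-1}(z_3-z_1)$. Remove from $\mathcal C_2$ the cells that meet the slab $\{|e\cdot(y-z_2)|\le c'\sigma\}$. By the first stage, their total volume is at most $C(c'+\sqrt\sigma)\sigma^n$. For a small constant $c'$, the remaining family $\mathcal D$ satisfies the volume condition of Lemma 5.

Each $Y\in\mathcal D$ is convex and so lies on one side of the slab. Therefore

$$|\log G(Y\mid z_3)-\log G(Y\mid z_1)|\ge cs/\sigma .$$

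Lemma 5 with $\alpha=cs/\sigma-C\sigma$ gives $s\le C\sigma^2=C\Delta$.

With probability at least $1/4$, the slope $\mathbf p$ is typical and $(\mathbf p,\mathbf y)$ is $1$-good. In that event, $\mathbf y$ lies in a cell of time $k+1$ with diameter at most $C\Delta$. Lemma 3 gives $1/4\le CK\Delta^n$. $\square$

## 5 Matching Constructions

We first replace an arbitrary certificate by a smooth one whose derivative bounds do not depend on $N$. We then approximate it in each class.

### 5.1 Smoothing

**Lemma 7.** *There is $C_0$, depending only on $g$ and $S$, with the following property. For $\varepsilon>0$ and $\kappa\in(0,1)$ there is $\Lambda$, independent of $N$, such that every certificate $(B_k,\beta)$ for $X_{\rm s}^\varepsilon$ yields smooth functions $W_k\ge0$ satisfying:*

1. *$W_k$ equals a constant that is at least $1$ outside $X_{\rm s}^{\varepsilon/2}$;*
2. *$W_0\le B_0+2\kappa$ and $TW_{k+1}\le W_k+\beta+C_0\kappa\Delta$ everywhere;*
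3. *$\|W_k\|_{C^{n+3}}\le\Lambda$ and $\|W_{k+1}-W_k\|_{C^{n+3}}\le\Lambda\Delta$.*

*If the certificate is static, so is $(W_k)$.*

*Proof.* Truncate $B_k$ at $1$, so that the inequality in (4) holds everywhere. Let $\psi(w)=\kappa\log(1+|w|^2/r^2)$, with $r\le\varepsilon/4$ so small that $\psi(w)\ge1$ for $|w|\ge\varepsilon/4$. Define

$$V_k(x)=\inf_z\big(B_k(z)+\psi(x-z)\big).$$

Then $0\le V_k\le B_k$, and $V_k$ is $(\kappa/r)$-Lipschitz. It equals $1$ within distance $3\varepsilon/4$ of $X_{\rm u}$.

Take any $x,z$ and $|y|\le r$. Put $w=x-y-z$ and $\mathbf w'=f(x,\mathbf v)-y-f(z,\mathbf v)$. Since $|x-z|\le|w|+r$,

$$\mathbb E|\mathbf w'|^2=|w+\Delta(g(x)-g(z))|^2+\Delta\|S(x)-S(z)\|_F^2\le|w|^2+C_0\Delta(|w|^2+r^2).$$

Jensen's inequality gives $\mathbb E\psi(\mathbf w')\le\psi(w)+C_0\kappa\Delta$. Moreover,

$$V_{k+1}(f(x,\mathbf v)-y)\le B_{k+1}(f(z,\mathbf v))+\psi(\mathbf w').$$

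Taking expectations and then the infimum over $z$ yields

$$\mathbb E\,V_{k+1}(f(x,\mathbf v)-y)\le V_k(x-y)+\beta+C_0\kappa\Delta .$$

Average over $y$ against a fixed smooth probability density supported in $\mathbb B(0,r)$. The resulting mollifications $U_k$ of $V_k$ satisfy $TU_{k+1}\le U_k+\beta+C_0\kappa\Delta$ and $U_0\le B_0+\kappa$. They equal $1$ outside $X_{\rm s}^{\varepsilon/2}$, and their $C^{n+3}$ norms are bounded in terms of $r$ and $n$. In the static case, take $W_k=U_k$.

Otherwise, use (3) to choose $\Lambda_0\ge1$, independent of $N$, with $TU_0\le U_0+\Lambda_0\Delta$. Set $U_{-i}=U_0+i\Lambda_0\Delta$, which extends the one-step inequality to negative indices. With $J=\lceil\kappa N/\Lambda_0\rceil$, define

$$W_k=\frac1J\sum_{i=0}^{J-1}U_{k-i}.$$

Then $W_0\le U_0+\kappa$ and $W_{k+1}-W_k=(U_{k+1}-U_{k+1-J})/J$. All three claims follow. $\square$

### 5.2 Proof of Theorem 1(b)

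Take $W_k$ from Lemma 7, and let $H$ be a cube containing $X_{\rm s}$. We construct functions $\widehat B_k\ge W_k$, which are automatically nonnegative and at least $1$ on $X_{\rm u}$. In each case, the level falls by at most $C_1\kappa$, where $C_1$ depends only on the system. Choosing $\kappa<\min(1,\zeta/C_1)$ then completes the proof.

For the first four classes, we keep $\widehat B_k=W_k$ outside $H$ and arrange that

$$W_k\le\widehat B_k\le W_k+\kappa\Delta .\tag{13}$$

This gives (4) with $\beta+(C_0+1)\kappa\Delta$ in place of $\beta$.

*Affine class.* Use a uniform grid on $H$ whose side $h$ is a small multiple of $\sigma$. On each cube, take a first-order Taylor polynomial of $W_k$ and raise it by its error bound $C\Lambda h^2$. This achieves (13) with $O(N^{n/2})$ cells.

*Constant class.* Start from the affine construction with error $\kappa\Delta/2$, and round it up to a multiple of $\kappa\Delta/2$. Each affine piece varies by $O(\sigma)$ on its cube, so the cube splits into $O(\sqrt N)$ convex slices, as in [12]. There are $O(N^{(n+1)/2})$ cells.

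*Box and Interval classes.* Use a uniform grid whose side $h\le\sigma$ is a small multiple of $\Delta$, and take the supremum of $W_k$ on each cube. This gives (13) with $O(N^n)$ cells.

To check (5), fix a cube $X$ and $x\in X$. Differentiating the Gaussian density with respect to the source point gives

$$\omega(y):=\sup_{z\in X}|t(y\mid z)-t(y\mid x)|\le C\frac h\sigma\,\sigma^{-n}e^{-c|y-x|^2/\sigma^2}.$$

Every feasible $\pi$ satisfies $|\pi_Y-T(Y\mid x)|\le\int_Y\omega$. Both vectors sum to one, so

$$\begin{aligned}\sum_Yb_Y\pi_Y-T\widehat B_{k+1}(x)&=\sum_Y\big(\pi_Y-T(Y\mid x)\big)\big(b_Y-W_{k+1}(x)\big)\\&\le C\Lambda\int\omega(y)\,(|y-x|+h)\,dy\ \le\ C\Lambda h .\end{aligned}$$

Choose $h$ so that this is at most $\kappa\Delta$.

*Quadratic class.* Let $H'$ be a cube containing $H$ in its interior. Each $W_k$ is constant near $\partial H'$, so it extends from $H'$ to a smooth periodic function. The Fourier coefficients of such a function $u$ satisfy

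$$|\hat u(\xi)|\le C\|u\|_{C^{n+3}}(1+|\xi|)^{-n-3}.$$

On a bounded interval, $e^{it}$ can be approximated arbitrarily well in $W^{2,\infty}$ by a $C^1$ piecewise quadratic function $\phi$. To obtain $\phi$, approximate the second derivative by a step function and integrate twice. Define the linear operator

$$\mathcal Au(x)=\operatorname{Re}\sum_{|\xi|\le m}\hat u(\xi)\,\phi(\xi\cdot x).$$

Given $\kappa'>0$, choose first $m$ and then $\phi$ so that

$$\|\mathcal Au-u\|_{W^{2,\infty}(H')}\le\kappa'\|u\|_{C^{n+3}}$$

for all such $u$. The breakpoints of $\phi$ define finitely many hyperplanes. These cut $H$ into convex cells on which every $\mathcal Au$ is quadratic. The cells depend on neither $N$ nor $k$.

Let $\chi$ be a smooth cutoff that equals $1$ on $H$ and is supported inside $H'$. Put $e_k=\chi\,(\mathcal AW_k-W_k)$. By linearity and Lemma 7, a small $\kappa'$ independent of $N$ gives

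$$\|e_k\|_{W^{2,\infty}}\le\kappa,\qquad\|e_{k+1}-e_k\|_\infty\le\kappa\Delta .$$

Set $\widehat B_k=W_k+e_k+\kappa$. This function lies between $W_k$ and $W_k+2\kappa$, and it is quadratic on each cell. By (3), $Te_{k+1}-e_k\le C\kappa\Delta$, where $C$ depends only on the system. Hence (4) holds with $\beta+(C_0+C)\kappa\Delta$.

*Borel class.* On $H$, round the quadratic construction up to a multiple of $\kappa\Delta$. This adds at most $\kappa\Delta$ to each of $\beta$ and $\eta$. It gives $O(N)$ cells, each of which is a polytope cut by two quadratic inequalities. $\square$

## 6 Dependence on Dimension

The constants in Theorem 1 depend on $n$. For box partitions, a single contact gives a bound with a weaker exponent and explicit constants. Write $\bar x$ for the mean of the coordinates of a vector $x$.

**Proposition 1.** *Let $S=I$ and $0\in X_0$. Suppose that $|\bar x|\le R$ and $|\overline{g(x)}|\le G$ on $X_{\rm s}$, and put $L=1/\delta+G/R+1/R^2$. If $N\ge20L$, every certificate in the Box class with level at least $\delta$ has*

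$$K\ge\frac14\left(\frac{\sqrt N}{18RL}\right)^n .$$

*Proof.* Normalize to $\beta=0$. Put $p=\frac{\delta}{4Rn}(1,\dots,1)$ and $\ell_k(x)=1-\delta/2-k\Delta+p\cdot x$. Then $\ell_0(0)>B_0(0)$, and $\ell_N<0$ on $X_{\rm s}$. Let $k<N$ be the last time at which $B_k(x)<\ell_k(x)$ for some $x\in X_{\rm s}$. Fix this $x$, and note that $B_k(x)<1$.

Write $\ell=\ell_{k+1}$, $\mathbf x'=f(x,\mathbf v)$ and $u=\delta G\Delta/(4R)$. We have $\ell\le B_{k+1}$ on $X_{\rm s}$, and $(\ell(\mathbf x')-1)^+\le u+(\sigma p\cdot\mathbf v)^2/\delta$. As in Lemma 1,

$$T(B_{k+1}-\ell)^+(x)\le\Delta+2u+\Delta|p|^2/\delta\le\delta L\Delta .$$

With probability at least $1/4$, therefore, both $p\cdot\mathbf v\le0$ and $B_{k+1}(\mathbf x')-\ell(\mathbf x')\le4\delta L\Delta$. In this event,

$$B_{k+1}(\mathbf x')\le1-\delta/4+u+4\delta L\Delta<1,$$

so $\mathbf x'$ lies in a box $X\subseteq X_{\rm s}$.

If $z$ is the upper corner of $X$, then $b_X\ge\ell(z)$. Hence $\mathbf x'$ lies in the simplex $\{y\le z:\sum_i(z_i-y_i)\le16nRL\Delta\}$, whose volume is at most $(16eRL\Delta)^n$. The density of $\mathbf x'$ is at most $(2\pi\Delta)^{-n/2}$, and $16e/\sqrt{2\pi}<18$. Sum over the boxes. $\square$

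In the example of Section 1, $g=0$, $X_0=\{0\}$ and $X_{\rm s}=\mathbb B(0,10\sqrt n)$. The function $B(x)=|x|^2/(100n)$ has $\eta=0$ and $\beta=\Delta/100$, so its level is $0.99$. Proposition 1 applies with $R=10$. For $N\ge41$, level $1/2$ requires at least $\frac14(\sqrt N/362)^n$ boxes. Thus a single sampling rate gives an exponential separation in all dimensions.

## 7 Conclusion

For sampled nondegenerate diffusions with bounded safe sets, and for properties certifiable with a margin, the growth of the smallest piecewise certificate with $N$ depends only on the dimension and the certificate class. Adaptive convex refinement cannot improve the order $N^n$ of interval methods. Affine pieces reduce it to $N^{n/2}$. On convex cells, degree two is the lowest degree for which the size stays bounded. Constant pieces reach the optimal order $N$ when the cells may be cut by quadrics.

These results count pieces; they do not bound the time needed to check or synthesize a certificate. They do not cover conditions that span many steps at once, and the lower bounds require noise in every direction. The exponents for degenerate noise and the sharp dependence on the margin remain open.

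## References

[1] H. J. Kushner, *Stochastic Stability and Control*. Academic Press, 1967.

[2] S. Prajna, A. Jadbabaie, G. J. Pappas, "A framework for worst-case and stochastic safety verification using barrier certificates," *IEEE Trans. Autom. Control* 52, 2007.

[3] C. Santoyo, M. Dutreix, S. Coogan, "A barrier function approach to finite-time stochastic system verification and control," *Automatica* 125, 2021.

[4] R. Mazouz, F. B. Mathiesen, L. Laurenti, M. Lahijanian, "Piecewise stochastic barrier functions," arXiv:2404.16986, 2024; *Automatica* 189, 2026.

[5] L. Laurenti, M. Lahijanian, "A unifying perspective for safety of stochastic systems: From barrier functions to finite abstractions," arXiv:2310.01802.

[6] I. Gracia, M. Lahijanian, "On the optimality of uncertain MDP abstractions," arXiv:2604.13377.

[7] S. Soudjani, A. Abate, "Adaptive and sequential gridding procedures for the abstraction and verification of stochastic processes," *SIAM J. Appl. Dyn. Syst.* 12, 2013.

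[8] R. Mazouz, F. B. Mathiesen, L. Laurenti, M. Lahijanian, "StochasticBarrier.jl: A toolbox for stochastic barrier function synthesis," arXiv:2602.20359.

[9] R. Mazouz, L. Laurenti, M. Lahijanian, "Stochastic barrier certificates in the presence of dynamic obstacles," arXiv:2604.20208.

[10] B. Xue, "Sufficient and necessary smooth barrier-like conditions for continuous-time finite-horizon safety verification," arXiv:2611.04888.

[11] G. Delimpaltadakis, G. Gleizer, "An information theory of finite abstractions and their fundamental scalability limits," arXiv:2512.03977.

[12] O. Davydov, "Approximation by piecewise constants on convex partitions," *J. Approx. Theory* 164, 2012.

[13] O. Davydov, O. Kozynenko, D. Skorokhodov, "Optimal approximation order of piecewise constants on convex partitions," arXiv:1904.09005.

[14] K. Tso, "On an Aleksandrov–Bakel'man type maximum principle for second-order parabolic equations," *Comm. Partial Differential Equations* 10, 1985.

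[15] R. H. Nochetto, W. Zhang, "Discrete ABP estimate and convergence rates for linear elliptic equations in non-divergence form," arXiv:1411.6036.

[16] S. Arya, G. D. da Fonseca, D. M. Mount, "Polytope approximation and the Mahler volume," *Proc. SODA*, 2012.

[17] N. V. Krylov, "On the rate of convergence of finite-difference approximations for Bellman's equations with variable coefficients," *Probab. Theory Related Fields* 117, 2000.

[18] F. B. Mathiesen, S. C. Calvert, L. Laurenti, "Safety certification for stochastic systems via neural barrier functions," *IEEE Control Syst. Lett.* 7, 2023.

[19] R. Schneider, *Convex Bodies: The Brunn–Minkowski Theory*, 2nd ed. Cambridge University Press, 2014.

[20] A. Prékopa, "On logarithmic concave measures and functions," *Acta Sci. Math. (Szeged)* 34, 1973.

[21] L. A. Caffarelli, "Monotonicity properties of optimal transportation and the FKG and related inequalities," *Comm. Math. Phys.* 214, 2000.
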